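\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hba}{\hat{\beta}_A}
\newcommand{\hbb}{\hat{\beta}_B}
\newcommand{\hbba}{\hat{\beta}_{BA}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Analysis of Catastrophic Forgetting for\\ Random Orthogonal Transformation Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldfarb and Hand showed that a sufficiently overparameterized linear model forgets little of a regression task when it is next trained on a randomly rotated copy of that task. We give a short, self-contained proof of their theorem. Its only probabilistic estimate is that a random vector has a small projection onto a low-dimensional subspace, which we prove in a few lines and apply three times. No change of data model or singular value estimate is needed. The argument also improves the constants and the failure probability, and removes the hypothesis on the signal-to-noise ratio.
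\end{abstract}

\section{Introduction}

A model that is trained on several tasks in turn may lose its accuracy on the earlier ones. This effect, called catastrophic forgetting, is a central difficulty in continual learning. It is often measured on benchmarks in which each new task is made by permuting the input coordinates of the first \cite{kirkpatrick}.

Goldfarb and Hand \cite{gh22} observed that widening a network reduces forgetting on such benchmarks, and they explained this with a linear model. Task A consists of $n$ examples, each with $p$ noisy features generated from $d$ latent ones. Task B has the same responses, but its features are transformed by a random orthogonal matrix. Write $\hba$ for the parameters learned on task A, $\hbba$ for the parameters after further training on task B, and $R$ for the risk on task A. Their main result, Theorem 2.3 of \cite{gh22}, says that if $n\ge d$ and $p\ge\max(17n,1/\gamma)$, then
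\begin{align}
R(f_{\hbba})-R(f_{\hba})\le\left(66\sqrt{\frac np}+\frac{12}{p\gamma}\right)\|\theta\|^2 \label{original}
\end{align}
with probability at least $1-10e^{-cd}$. Here $\theta$ is the latent regression vector, $\gamma$ is the signal-to-noise parameter, and $c>0$ is a constant.

Our aim is a simpler proof of (\ref{original}). The original proof passes to an equivalent model with label noise, splits each estimator into a signal part and a noise part, and controls the noise part through the smallest singular value of the data matrix. We stay in the latent model and never split the estimators. It turns out that we need to know only one thing about $\hba$, namely that it is short. Since it is the shortest vector that fits the data, it is enough to exhibit one short vector that does so, and we find one in the kernel of the feature noise.

This paper contributes:
\begin{itemize}
\item A complete proof of (\ref{original}), about a page long including its two lemmas, that quotes no concentration inequality and no result of random matrix theory.
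\item A stronger statement from the same proof: constants $26$ and $4/3$, failure probability $3\cdot2^{-n}$, and no condition on $\gamma$.
\item A corollary showing that the term $1/(p\gamma)$ can be dropped altogether.
\end{itemize}

\section{Analysis of Forgetting in the Latent Space Model}

We recall the model of \cite{gh22}, state the result, and outline the argument. Complete proofs are in Appendices \ref{risk} and \ref{lemmas}.

\subsection{The Two Regression Tasks}\label{model}

Fix $\theta\in\R^d$ and $W\in\R^{p\times d}$. If $W$ is drawn at random, independently of everything else, we condition on it. In the latent space model of \cite{hastie}, without label noise, an example has features $x=Wz+u$ and response $z^\top\theta$, where $z\sim\N(0,I_d)$ and $u\sim\N(0,I_p)$ are independent. Stacking $n$ independent examples gives task A:
\begin{align}
X_A=ZW^\top+U,\qquad y=Z\theta, \label{data}
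\end{align}
where $Z\in\R^{n\times d}$ and $U\in\R^{n\times p}$ are independent standard Gaussian matrices, meaning that their entries are i.i.d.\ $\N(0,1)$. Task B is $(X_B,y)$ with $X_B=X_AO^\top$, where $O$ is a uniformly (Haar) distributed $p\times p$ orthogonal matrix, independent of $(Z,U)$.

Both data matrices have rank $n$ almost surely when $n\le p$. Let $\cP_A$ and $\cP_B$ be the orthogonal projectors onto their row spaces, and let $\cP_W$ be the one onto the range of $W$. Training on a task returns the interpolator nearest to the initialization. Thus $\hba$ and $\hbb$, which start from $0$, are the minimum norm solutions of $X_Ab=y$ and $X_Bb=y$, and $\hbba$ is the solution of $X_Bb=y$ nearest to $\hba$. The solutions of $X_Bb=y$ form the set $\hbb+\ker X_B$, which is the image under $O$ of the solutions of $X_Ab=y$. Hence
\begin{align}
\hbba=\hbb+(I_p-\cP_B)\hba,\qquad \hbb=O\hba,\qquad \cP_B=O\cP_AO^\top. \label{estimators}
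\end{align}
The risk on task A of the predictor $f_b:x\mapsto x^\top b$ is $R(f_b)=\E(x^\top b-z^\top\theta)^2$, the expectation being over a fresh example.

\subsection{Main Result}

We make the same assumption on $W$ as \cite{gh22}.

\begin{assumption}\label{assumption}
$W^\top W=p\gamma I_d$ for some $\gamma>0$.
\end{assumption}

The risk can be read directly from the latent model.

\begin{proposition}\label{prop}
For every $b\in\R^p$, we have $R(f_b)=\|W^\top b-\theta\|^2+\|b\|^2$.
\end{proposition}

In particular, the zero predictor has risk $\|\theta\|^2$, which sets the scale for the next bound.

\begin{theorem}\label{main}
Consider the tasks of Section \ref{model} under Assumption \ref{assumption}, with $n\ge d$ and $p\ge17n$. With probability at least $1-3\cdot2^{-n}$,
\begin{align}
R(f_{\hbba})-R(f_{\hba})\le\left(26\sqrt{\frac np}+\frac{4}{3p\gamma}\right)\|\theta\|^2 .
\end{align}
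\end{theorem}

Since $3\cdot2^{-n}\le10e^{-d\ln2}$, this contains (\ref{original}) over its whole range of parameters, with $c=\ln 2$. One more use of the same lemmas removes $\gamma$ from the bound.

\begin{corollary}\label{cor}
Under the same hypotheses, with probability at least $1-4\cdot2^{-n}$,
\begin{align}
R(f_{\hbba})-R(f_{\hba})\le28\sqrt{\frac np}\,\|\theta\|^2 .
\end{align}
\end{corollary}

\subsection{Proof Sketch of Theorem \ref{main}}

Take $\|\theta\|=1$. By (\ref{data}), any $b$ with $W^\top b=\theta$ and $Ub=0$ interpolates task A. The vector $W\theta/(p\gamma)$ meets the first condition and has squared norm $1/(p\gamma)$. The second condition adds only $n$ random constraints, and we have $p-d\ge16n$ free directions in $\ker W^\top$ with which to meet them. Doing so costs a factor of at most $4/3$, so $\|\hba\|^2\le4/(3p\gamma)$.

Now consider the two terms of Proposition \ref{prop}. By Pythagoras' theorem, training on task B raises the second by at most $\|\hba\|^2$. In the first, it moves $W^\top b$ by $W^\top(O\hba-\cP_B\hba)$. This vector has norm at most a constant times $\sqrt{n/p}$, because $O\hba$ points in a random direction and $\cP_B$ projects onto a random subspace.

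\section{Discussion}

The geometric explanation of the theorem is due to Goldfarb and Hand: $\cP_W\hbb$ and $\cP_B\hba$ are small because the two tasks are nearly orthogonal. We keep this idea, which appears in Lemmas E.5 and E.6 of \cite{gh22}, and remove most of what surrounds it. Their proof uses an equivalence between two Gaussian models, a seven-term expansion of the risk difference, and eight lemmas. These rest on two results quoted from \cite{vershynin}, a Bernstein-type inequality and a lower bound on the smallest singular value of a random matrix. Here Proposition \ref{prop} replaces the equivalence, and we expand a single square. The singular value bound disappears because the projection estimate, which is needed for $O$ in any case, also bounds $\|\hba\|$. The proof of Theorem \ref{main} never uses the law of $Z$, so the theorem holds for any fixed latent training features.

We know of no other proof of (\ref{original}). The sequel \cite{gh25} bounds $R(f_{\hba})$ and $R(f_{\hbba})$ individually. It quotes (\ref{original}) from the earlier paper, and absorbs the second term by assuming $\gamma\ge1/\sqrt{nd}$. Evron et al.\ \cite{evron} study sequential linear regression as a sequence of projections. Goldfarb et al.\ \cite{joint} compute the worst-case expected forgetting under partial random rotations by integrating polynomials over the orthogonal group. These last two analyses measure forgetting by the training loss rather than the risk.

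Our tools are standard, and what is new is their use to shorten this proof. Lemma \ref{projection} is a form of the estimate behind the Johnson--Lindenstrauss lemma; compare \cite{dg}. Bounding a minimum norm interpolator by taking a reference vector and fitting its residual is a familiar device in work on benign overfitting \cite{koehler,chinot}, as is the use of uninformative ``junk'' features to fit noise \cite{zhou}. The least value of $\|w\|^2$ in Lemma \ref{fit} is a multiple of Hotelling's $T^2$ statistic, whose law is classical \cite{hotelling}. For the single-task risk in latent factor models, see \cite{bunea,hastie}.

We have not optimized the constants, and we make no claim that the rate is sharp. The proof uses the law of $O$ only to bound two projections of $\hba$. An extension to permutation tasks would need substitutes for those two bounds and no other new estimate.

\appendix

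\section{Derivation of Risk}\label{risk}

\begin{proof}[Proof of Proposition \ref{prop}]
The prediction error is $z^\top(W^\top b-\theta)+u^\top b$. Its two summands are independent and centered, with variances $\|W^\top b-\theta\|^2$ and $\|b\|^2$.
\end{proof}

For comparison only, \cite{gh22} writes the same risk as $\sigma^2+(b-\beta)^\top\Sigma(b-\beta)$, where $\Sigma=WW^\top+I_p$ and, under Assumption \ref{assumption}, $\beta=W\theta/(p\gamma+1)$ and $\sigma^2=\|\theta\|^2/(p\gamma+1)$. Both expressions expand to $b^\top\Sigma b-2b^\top W\theta+\|\theta\|^2$.

\section{Supporting Lemmas and Proof of the Main Result}\label{lemmas}

\begin{lemma}\label{projection}
Fix $v\in\R^m$ and an orthogonal projector $\cP$ on $\R^m$ of rank $\ell\le n$. If $O$ is a Haar orthogonal $m\times m$ matrix, then $\|\cP Ov\|^2\le\frac{4n}{m}\|v\|^2$ with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
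Assume $\|v\|=1$ and let $g\sim\N(0,I_m)$. The direction $g/\|g\|$ has the law of $Ov$ and is independent of $\|g\|$. So, by the formula for the moments of a $\chi^2$ variable,
\begin{align*}
\E\|\cP Ov\|^{2n}=\frac{\E\|\cP g\|^{2n}}{\E\|g\|^{2n}}
=\frac{\ell(\ell+2)\cdots(\ell+2n-2)}{m(m+2)\cdots(m+2n-2)}\le\left(\frac{2n}{m}\right)^{n}.
\end{align*}
The last step is the AM--GM inequality, as the $n$ factors of the numerator have mean $\ell+n-1\le2n$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{fit}
Let $M=[\,g\ \ G\,]$ be a standard Gaussian $n\times(1+k)$ matrix with first column $g$, where $k>4n$. With probability at least $1-2^{-n}$, there is a $w\in\R^k$ with $g+Gw=0$ and $\|w\|^2\le\frac{4n}{k-4n}$.
\end{lemma}

\begin{proof}
Let $\cP$ project onto the row space of $M$, and put $q=e_1-\cP e_1\in\ker M$. For an independent Haar matrix $O'$, the matrix $MO'$ has the law of $M$, so $\|\cP e_1\|$ has the law of $\|\cP O'e_1\|$. By Lemma \ref{projection}, with probability at least $1-2^{-n}$ the first coordinate of $q$ satisfies
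\begin{align*}
q_1=\|q\|^2=1-\|\cP e_1\|^2\ge1-4n/k>0 .
\end{align*}
Write $q/q_1=(1,w)$. Then $g+Gw=0$ and $1+\|w\|^2=1/q_1\le k/(k-4n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The estimators are linear in $\theta$, so both sides are quadratic in $\theta$ and we may assume $\|\theta\|=1$. Put
\begin{align*}
s=\sqrt{p\gamma},\qquad r=\sqrt{n/p}\le\tfrac14,\qquad \rho=s\|\hba\|,\qquad h=W^\top(\hbba-\hba).
\end{align*}
Assumption \ref{assumption} gives $\|W^\top b\|=s\|\cP_Wb\|\le s\|b\|$ for all $b$.

\medskip\noindent\textbf{Bounding $\rho$.}
Let $v=W\theta/s$, and let the columns of $Q\in\R^{p\times(p-d)}$ be an orthonormal basis of $\ker W^\top$. The columns of $[\,v\ \ Q\,]$ are orthonormal, so $[\,Uv\ \ UQ\,]$ is standard Gaussian. Apply Lemma \ref{fit} with $k=p-d\ge16n$. With probability at least $1-2^{-n}$, there is a $w$ with $U(v+Qw)=0$ and $\|w\|^2\le1/3$. The vector $b=(v+Qw)/s$ has $W^\top b=\theta$ and $Ub=0$, so $X_Ab=y$ by (\ref{data}). As $\hba$ is the shortest solution,
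\begin{align}
\rho^2\le s^2\|b\|^2=1+\|w\|^2\le\tfrac43. \label{rho}
\end{align}

\medskip\noindent\textbf{Bounding $h$.}
By (\ref{estimators}), $h=W^\top O\hba-W^\top O\cP_AO^\top\hba$. Condition on $(Z,U)$, which fixes $\hba$ and $\cP_A$. Both $O$ and $O^\top$ are Haar distributed, and both $\cP_W$ and $\cP_A$ have rank at most $n$. Two applications of Lemma \ref{projection} give, with probability at least $1-2\cdot2^{-n}$,
\begin{align}
\|h\|\le s\|\cP_WO\hba\|+s\|\cP_AO^\top\hba\|\le4r\rho\le\rho. \label{h}
\end{align}

\medskip\noindent\textbf{Combining the bounds.}
With probability at least $1-3\cdot2^{-n}$, both (\ref{rho}) and (\ref{h}) hold. Since $\hbb$ lies in the row space of $X_B$, the two summands of $\hbba$ in (\ref{estimators}) are orthogonal. Each has norm at most $\|\hba\|$, so $\|\hbba\|^2\le2\|\hba\|^2$. Also $\|W^\top\hba-\theta\|\le\rho+1$. Proposition \ref{prop} now gives
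\begin{align}
R(f_{\hbba})-R(f_{\hba})
&=2\langle W^\top\hba-\theta,\,h\rangle+\|h\|^2+\|\hbba\|^2-\|\hba\|^2 \notag\\
&\le(2+3\rho)\,4r\rho+\|\hba\|^2 \notag\\
&\le26r+\|\hba\|^2, \label{final}
\end{align}
because $8\rho+12\rho^2\le16/\sqrt3+16<26$. Finally, $\|\hba\|^2=\rho^2/s^2\le4/(3p\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Keep the notation above, with $\|\theta\|=1$. The vector $y=Z\theta$ is standard Gaussian and independent of $X_AQ=UQ$. Apply Lemma \ref{fit} to $[\,-y\ \ UQ\,]$. With probability at least $1-2^{-n}$, it gives a $w'$ with $X_AQw'=y$ and
\begin{align*}
\|\hba\|^2\le\|w'\|^2\le\frac{4n}{p-5n}\le\frac{17}{3}r^2\le2r .
\end{align*}
Substitute this into (\ref{final}) and take a union bound.
\end{proof}

\end{document}
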